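# The Stationary Mass of a Small Set and the Optimal Rate of Geometric Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what rate of convergence follows from geometric drift and a one-step minorization with constant $\varepsilon$ when the stationary mass $\pi(C)$ of the small set is known. If $\pi(C)>1/2$, we give an explicit lower bound on the spectral gap, of order $\varepsilon$, which assumes no aperiodicity, reversibility or bivariate drift. We then fix the drift constants and $\pi(C)$, and let $\varepsilon\to0$. For all but finitely many feasible values of $\pi(C)$, the worst-case gap is either of order $\varepsilon$ or asymptotic to $\varepsilon\beta\,\pi(C)(1-\cos(2\pi/m))$, and we decide which. Here $\beta\le\varepsilon$ is the strong aperiodicity constant and $m$ is an explicit integer. In particular, the worst-case gap need not be monotone in $\pi(C)$. For $1/2<\pi(C)<1$ we find the exact coefficient of $\varepsilon$ when a number $\ell$ determined by the drift constants is an even integer, and two-sided bounds for the other $\ell\ge2$.

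## 1. Introduction

Consider a Markov kernel $P$ on a measurable space $(\mathcal S,\mathcal B)$ with a unique stationary law $\pi$. For measurable $V\ge1$, let $B_V$ be the Banach space of measurable functions with $\|f\|_V=\sup|f|/V<\infty$. Let $\rho_V$ be the spectral radius of $P-1\otimes\pi$ on $B_V$. We call $1-\rho_V$ the *gap*, and we write $\|\mu\|_{TV}=\sup_{|f|\le1}|\mu(f)|$.

Computable bounds on the gap usually start from the following conditions on a set $C\in\mathcal B$.

1. *Minorization.* For some $0<\varepsilon<1$ and some probability measure $\nu$, we have $P(x,\cdot)\ge\varepsilon\nu$ for all $x\in C$.
2. *Drift.* For some $V:\mathcal S\to[1,\infty)$ and $0<\lambda<1<K$, we have $PV\le\lambda V$ off $C$ and $PV\le K$ on $C$.
3. *Strong aperiodicity.* $\varepsilon\nu(C)\ge\beta$, where $0\le\beta\le\varepsilon$.

We allow $\beta=0$, in which case condition 3 is void and the chain may be periodic. Conditions 1 and 2 already imply that $\pi$ exists and is unique.

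The renewal method turns these data into a rate by applying a quantitative form of Kendall's theorem [8] to the split chain. It was developed by Meyn and Tweedie [9] and sharpened by Baxendale [1]. Bednorz [2] improved it further by bringing in one more number, the mass $\pi(C)$. (His $\bar b,b$ are our $\varepsilon,\beta$.) He also observed that his estimate is not always worst at the smallest value of $\pi(C)$.

We ask how much the knowledge of $\pi(C)$ is actually worth. Fix $\lambda$ and $K$, and put

$$\gamma(\varepsilon,\beta,p)=\inf\{1-\rho_V:\ \text{conditions 1–3 hold and }\pi(C)=p\}.$$

The infimum runs over all chains on all state spaces, so no bound that uses only these five numbers can exceed $\gamma$. Worst-case rates of this kind, without the constraint on $\pi(C)$, were studied by Qin and Hobert [11].

As $\varepsilon\to0$, the general estimates of [1, 2] guarantee only a gap of size $O(\beta\varepsilon^3)$. We show that, apart from finitely many $p$, the true order of $\gamma$ is either $\varepsilon$ or $\varepsilon\beta$. Which one occurs depends on whether a return time with mean $1/p$ can be periodic without violating the drift condition. In particular, when $p>1/2$ the mass of $C$ replaces condition 3 altogether.

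We use the notation $q=1-\varepsilon$, $R=\lambda^{-1}$, $L=KR$, $\eta(r)=\log r/\log R$, and

$$\ell=\frac{\log L}{\log R},\qquad \ell_\varepsilon=1+\frac{\log((K-\varepsilon)/q)}{\log R},\qquad R_0=\min\{R,\ q^{-1/\ell_\varepsilon}\}.$$

Thus $\ell$ bounds the length of a deterministic return to $C$. The number $R_0$ is the Roberts–Tweedie radius [12] for the generating function of the regeneration time.

Section 2 states the results for $\pi(C)>1/2$, and Section 3 treats general $\pi(C)$. Section 4 collects what we need about the split chain. The theorems are proved in Section 5 and compared with earlier bounds in Section 6. Appendix A solves a variational problem, and Appendix B contains a numerical example.

## 2. The case $\pi(C)>1/2$

Write $\kappa=(1-p)/p$, so that $p>1/2$ means $\kappa<1$. Our first bound holds for every $\varepsilon$.

**Theorem 2.1.** *Assume conditions 1 and 2, and let $\pi(C)\ge p>1/2$. Put*

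$$H(r)=\kappa^{1-\eta(r)}\Big(\frac{K-1}{1-\lambda}\Big)^{\eta(r)}+\frac{2q\,(r^{\ell_\varepsilon}-r)}{1-qr}.$$

*If $1<r<R_0$ and $H(r)<1$, then $\rho_V\le r^{-1}$. Moreover, for all $x\in\mathcal S$ and $t\ge0$,*

$$\|P^t(x,\cdot)-\pi\|_{TV}\le M\,V(x)^{\eta(r)}r^{-t},$$

*where*

$$M=\frac{2\varepsilon r}{(1-H(r))(1-qr^{\ell_\varepsilon})}\Big(1+\frac{\varepsilon}{r-1}\Big)\Big(1+\frac{2(r-1)}{1-qr}\Big).$$

Such an $r$ always exists, because $H(1)=\kappa<1$. For $0<s<1/\ell$ we have $H(e^{\varepsilon s})\to\kappa+2(\ell-1)s/(1-s)$ as $\varepsilon\to0$. Hence, for small $\varepsilon$, one can take $r=e^{\varepsilon s}$ with any fixed

$$0<s<\frac{2p-1}{2p\ell-1},$$

and $M$ stays bounded.

We now describe the best coefficient of $\varepsilon$. For $\ell\ge2$, $0\le s<1/\ell$ and $0\le\xi\le1$, put

$$F_\ell(s,\xi)=\frac{1-\xi^{1-2s}}{1-2s}+\frac{\xi^{1-2s}}{1-\ell s},\qquad 
\kappa_\ell(s)=\min_{0\le\xi\le1}\frac{1+(\ell-2)\xi}{F_\ell(s,\xi)^{1/(1-s)}}.$$

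The function $\kappa_\ell$ is continuous and decreases strictly from $1$ to $0$ (Appendix A.2). For $1/2<p<1$, let $\Gamma_\ell(p)\in(0,1/\ell)$ be the solution $s$ of $\kappa_\ell(s)=\kappa$. For example, $\Gamma_2(p)$ solves $(1-2s)^{1/(1-s)}=(1-p)/p$.

**Theorem 2.2.** *Fix $\lambda,K$ with $\ell\ge2$, and fix $1/2<p<1$. Put $\ell'=2\lfloor\ell/2\rfloor$. As $\varepsilon\to0$, uniformly in $0\le\beta\le\varepsilon$,*

$$\Gamma_\ell(p)-o(1)\le\frac{\gamma(\varepsilon,\beta,p)}{\varepsilon}\le\Gamma_{\ell'}(p)+o(1).$$

*In particular, $\gamma(\varepsilon,\beta,p)\sim\Gamma_\ell(p)\,\varepsilon$ when $\ell$ is an even integer.*

The chains that give the upper bound pass through three stages after each regeneration. They first stay in $C$, then visit it at every second step, and finally visit it at every $\ell'$-th step. When $\ell$ is not an even integer we do not identify the exact coefficient. The two bounds are nevertheless asymptotically equal in both of the following limits.

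**Proposition 2.3.** *For fixed $\ell\ge2$, we have $\Gamma_\ell(p)\sim2p-1$ as $p\downarrow1/2$. For fixed $1/2<p<1$, we have $\Gamma_\ell(p)\sim1/\ell$ as $\ell\to\infty$.*

## 3. The general case

For an integer $1\le m\le\ell$, let $\mu_m$ be the largest mean of a random variable $\tau$ with values in $\{m,2m,\dots\}$ and $\mathbf ER^\tau\le L$. Jensen's inequality, applied to the linear interpolation of $R^t$ between multiples of $m$, gives

$$\mu_m=k+m\,\frac{R^{\ell-k}-1}{R^m-1},\qquad k=m\lfloor\ell/m\rfloor .$$

The possible means of such variables fill the interval $[m,\mu_m]$. By Lemma 4.2 below, we always have $\pi(C)\ge1/\mu_1$. The periods compatible with $p$ form the set

$$\mathcal M(p)=\{m\in\mathbb Z:\ 2\le m\le\ell,\ \ m\le1/p\le\mu_m\}.$$

**Theorem 3.1.** *Fix $\lambda$, $K$ and $1/\mu_1<p\le1$.*

1. *If $\mathcal M(p)$ is empty, there is $\delta>0$ such that $\delta\varepsilon\le\gamma(\varepsilon,\beta,p)\le\varepsilon$ for all sufficiently small $\varepsilon$ and all $0\le\beta\le\varepsilon$.*
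2. *Otherwise let $m=\max\mathcal M(p)$, and suppose that $1/p\ne\mu_m$. As $\varepsilon\to0$, uniformly in $0\le\beta\le\varepsilon$,*
$$\gamma(\varepsilon,\beta,p)=(1+o(1))\,\varepsilon\beta\,p\Big(1-\cos\frac{2\pi}m\Big).$$

The constant $\delta$ comes from a compactness argument. At the finitely many endpoints $1/p=\mu_m$, we prove only the lower bound in part 2.

If $\ell>2$, part 2 gives $\gamma(\varepsilon,\beta,1/2)=(1+o(1))\varepsilon\beta$. The threshold $1/2$ in Section 2 is therefore sharp.

Below the threshold the two regimes can alternate. For $\lambda=1/2$ and $K=9/2$ we have $\mu_1=25/8$, $\mu_2=17/6$ and $\mu_3=171/56$, and the theorem reads as follows.

| $1/\pi(C)$ | $\mathcal M$ | worst-case gap as $\varepsilon\to0$ |
|---|---|---|
| $[1,\,2)$ | $\emptyset$ | of order $\varepsilon$ |
| $[2,\,17/6)$ | $\{2\}$ | $(2+o(1))\,\varepsilon\beta\pi(C)$ |
| $(17/6,\,3)$ | $\emptyset$ | of order $\varepsilon$ |
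| $[3,\,171/56)$ | $\{3\}$ | $(3/2+o(1))\,\varepsilon\beta\pi(C)$ |
| $(171/56,\,25/8)$ | $\emptyset$ | of order $\varepsilon$ |

So a smaller value of $\pi(C)$ can improve the optimal bound by a factor of order $1/\beta$.

## 4. The split chain

In this section we assume only conditions 1 and 2. Following Nummelin [10], put $Q=P-\varepsilon1_C\otimes\nu$. Let $\tilde P$ be the Markov kernel equal to $P$ off $C$ and to $Q/q$ on $C$. The drift condition forces $C\neq\emptyset$, so $\nu(V)\le K/\varepsilon$, and

$$\tilde PV\le\frac{K-\varepsilon\nu(V)}q\le R^{\ell_\varepsilon-1}\quad\text{on }C.\tag{4.1}$$

For $1<r\le R_0$, let $U_r$ equal $V^{\eta(r)}$ off $C$ and $1$ on $C$. Jensen's inequality gives

$$rQU_r\le U_r\ \text{ off }C,\qquad rQU_r\le qr^{\ell_\varepsilon}\le1\ \text{ on }C.\tag{4.2}$$

If $r<R_0$, choose $A>0$ with $rK+Aqr^{\ell_\varepsilon}\le A$. Then $W=V+AU_r$ satisfies $rQW\le W$ and $V\le W\le(1+A)V$. Hence the spectral radius of $Q$ on $B_V$ is at most $R_0^{-1}$.

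For $t\ge0$ define

$$a_t=\nu Q^t(C),\qquad d_t=\nu Q^t(\mathcal S\setminus C),\qquad c_t=a_t+d_t,\qquad b_{t+1}=\varepsilon a_t=c_t-c_{t+1}.$$

Then $(b_t)_{t\ge1}$ is a probability sequence. The generating functions $b(z)$ and $c(z)$ converge for $|z|<R_0$ and satisfy $1-b(z)=(1-z)c(z)$. In particular, $c$ has no zeros in $|z|<1$. Let $(u_t)$ be the renewal sequence, so that $u(z)=1/(1-b(z))$.

The measure $\sum_t\nu Q^t$ is $P$-invariant. Conversely, a stationary law satisfies $\pi=\pi Q+\varepsilon\pi(C)\nu$, and iterating this identity gives

$$\pi=\varepsilon\pi(C)\sum_{t\ge0}\nu Q^t,\qquad \varepsilon c(1)=\frac1{\pi(C)}.\tag{4.3}$$

Thus $\pi$ exists and is unique, and $\pi(V)<\infty$.

The next proposition is essentially inequality (3) of [1] together with its easy converse. We include the proof because we allow $\beta=0$.

**Proposition 4.1.** *If $c(z)=0$ at a point inside the disc of convergence of $c$, then $\rho_V\ge1/|z|$. If $\rho_V>R_0^{-1}$, then $c$ has a zero of modulus $1/\rho_V$.*

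**Proof.** Put $Q_z=(I-zQ)^{-1}$. Then $b(z)=\varepsilon z\,\nu Q_z1_C$, and the formula for the inverse of a rank-one perturbation gives

$$\sum_{t\ge0}z^tP^t=Q_z+\frac{\varepsilon z\,Q_z1_C\otimes\nu Q_z}{(1-z)c(z)},\qquad|z|<1.\tag{4.4}$$

Applying $\nu$, we get

$$\nu P^t=\sum_{k=0}^tu_{t-k}\,\nu Q^k,\qquad u_{t+1}=\varepsilon\,\nu P^t(C).\tag{4.5}$$

So the power series of $(1-z)u(z)=1/c(z)$ converges for $|z|<1/\rho_V$. This proves the first assertion.

Since $(I-Q)1=\varepsilon1_C$, we have $\varepsilon Q_11_C=1$. By (4.3), $\nu Q_1=c(1)\pi$. Subtracting $(1-z)^{-1}1\otimes\pi$ therefore removes the pole of (4.4) at $1$. It follows that $\sum_t z^t(P^t-1\otimes\pi)$ is holomorphic in any disc $|z|<r\le R_0$ that contains no zero of $c$, and then $\rho_V\le1/r$. Together with the first assertion, this proves the second. ∎

Let $(Y_t)$ be a $\tilde P$-chain with $Y_0\sim\nu$. Let $S_0<S_1<\cdots$ be the integers $t\ge1$ for which $Y_{t-1}\in C$. Put $S_{-1}=0$ and $\tau_k=S_k-S_{k-1}$. Let $G$ be independent of $(Y_t)$ with $\mathbf P(G=k)=\varepsilon q^k$ for $k\ge0$. The kernel $Q$ is $\tilde P$ killed with probability $\varepsilon$ at each visit to $C$. Therefore the regeneration time $T=S_G$ has law $(b_t)$.

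**Lemma 4.2.** *We have $\mathbf E\tau_G=1/\pi(C)$ and $\mathbf ER^{\tau_G}\le L$. For $k\ge1$ and $1\le r\le R$,*

$$\mathbf E[r^{\tau_k}\mid\tau_0,\dots,\tau_{k-1}]\le r^{\ell_\varepsilon}.\tag{4.6}$$

**Proof.** First, $\mathbf E\tau_G=\varepsilon\sum_k\mathbf P(G\ge k)\,\mathbf E\tau_k=\varepsilon\,\mathbf ET=\varepsilon c(1)$, and (4.3) applies.

The hitting time $\sigma=\inf\{t\ge0:Y_t\in C\}$ satisfies $\mathbf E_xR^\sigma\le V(x)$, because $R^{t\wedge\sigma}V(Y_{t\wedge\sigma})$ is a supermartingale. Hence $\mathbf ER^{\tau_0}\le R\nu(V)$. By (4.1), for $k\ge1$ the conditional mean of $R^{\tau_k}$ is at most $R(K-\varepsilon\nu(V))/q\le R^{\ell_\varepsilon}$. Averaging with weights $\varepsilon$ and $q$ gives $\mathbf ER^{\tau_G}\le RK$. Jensen's inequality gives (4.6). ∎

Our examples will be specified through their return times.

**Lemma 4.3.** *Let $\tau_0,\tau_1,\dots$ be positive integer random variables with $\mathbf E[R^{\tau_k}\mid\tau_0,\dots,\tau_{k-1}]\le L$ for every $k\ge0$. They arise as above from a chain that satisfies conditions 1 and 2, with $\nu(C)=\mathbf P(\tau_0=1)$ and $\rho_V\ge q$.*

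**Proof.** The states are the tuples $(t_0,\dots,t_k;j)$, where $(t_0,\dots,t_k)$ is a value of $(\tau_0,\dots,\tau_k)$ with positive probability and $0\le j<t_k$. Put $C=\{j=0\}$ and $V=R^j$, and let $\nu$ be the law of $(\tau_0;\tau_0-1)$.

Off $C$, the chain decreases $j$ by one. From $C$, it restarts from $\nu$ with probability $\varepsilon$. Otherwise it appends $t_{k+1}$, drawn from the conditional law of $\tau_{k+1}$, and sets $j=t_{k+1}-1$. Then $PV=\lambda V$ off $C$, and $PV\le L/R=K$ on $C$.

Let $E_n$ be the set of states with $k\ge n$. For $x\in C\cap E_n$ we have $V(x)=1$ and $P^t(x,E_n)\ge q^t$, whereas $\pi(E_n)\to0$ as $n\to\infty$. So the norm of $P^t-1\otimes\pi$ on $B_V$ is at least $q^t$. ∎

It remains to exclude zeros near $1$. Put $\eta_0=\eta(R_0)$ and

$$\Delta_t=\nu Q^t(U_{R_0}-1)\ge0,\qquad v_t=R_0^t(c_t+\Delta_t).$$

By (4.2), the sequence $(v_t)$ is nonincreasing. This lets us use the Eneström–Kakeya argument. For the related use of hazard rates in renewal theory, see [3].

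**Lemma 4.4.** *For $1\le r<R_0$,*

$$\Delta(r):=\sum_t\Delta_tr^t\le\frac{\eta_0K(1+r)}{1-\lambda r}\,c(r).\tag{4.7}$$

*Every zero $z$ of $c$ with $|z|=r<R_0$ satisfies*

$$|R_0-z|\ge\frac{(R_0-r)(1-\lambda r)}{\eta_0K(1+r)}.\tag{4.8}$$

**Proof.** The sum $\Sigma=\sum_tr^t\nu Q^tV$ is finite. Since $QV\le\lambda V+K$, it satisfies $\Sigma\le\nu(V)+\lambda r\Sigma+rKc(r)$. By (4.3), $\nu(V)\le K/\varepsilon\le Kc(r)$. Concavity gives $U_{R_0}-1\le\eta_0V$, so $\Delta(r)\le\eta_0\Sigma$. This proves (4.7).

Let $v(w)=\sum_t v_tw^t$ and $w=z/R_0$. Monotonicity of $(v_t)$ gives

$$|(1-w)v(w)|\ge v_0-\sum_{t\ge1}(v_{t-1}-v_t)|w|^t=(1-|w|)\,v(|w|)\ge(1-|w|)\,c(r).$$

At a zero of $c$ we have $|v(w)|=|\Delta(z)|\le\Delta(r)$. Now (4.8) follows from (4.7). ∎

## 5. Proof of the main results

**Proof of Theorem 2.1.** Since $c_{t+1}-qc_t=\varepsilon d_t$, we have

$$(1-qz)\,c(z)=1+D(z),\qquad\text{where } D(z)=\varepsilon\sum_{t\ge0}d_tz^{t+1}.\tag{5.1}$$

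The coefficients of $D$ are nonnegative, and $D(1)=1/\pi(C)-1\le\kappa<1$. We show that $D(r)<1$ as well.

Let $\varphi(j)=\sum_{i=1}^{j-1}r^i=(r^j-r)/(r-1)$. Grouping the times spent outside $C$ into excursions gives

$$D(r)=\varepsilon\sum_{k\ge0}q^k\,\mathbf E\big[r^{S_{k-1}}\varphi(\tau_k)\big]
=\mathbf E\varphi(\tau_G)+\varepsilon\sum_{k\ge1}q^k\,\mathbf E\big[(r^{S_{k-1}}-1)\varphi(\tau_k)\big].$$

For the first term we interpolate between $1$ and $R$ by Hölder's inequality, as is done in [2]. By Lemma 4.2,

$$\mathbf E\varphi(\tau_G)=\sum_{j\ge1}\mathbf P(\tau_G>j)\,r^j\le\kappa^{1-\eta(r)}\Big(\frac{L-R}{R-1}\Big)^{\eta(r)}=:H_1 .$$

By (4.6) and (5.1), the second term is at most

$$\frac{r^{\ell_\varepsilon}-r}{r-1}\,q\,(b(r)-1)=H_2\,(1+D(r)),\qquad\text{where } H_2=\frac{q(r^{\ell_\varepsilon}-r)}{1-qr}.$$

Note that $H(r)=H_1+2H_2$. Since $D(r)$ is finite and $H(r)<1$, we obtain $(1-H_2)D(r)\le H_1+H_2<1-H_2$. Thus $D(r)<1$, and substituting this back gives $D(r)\le H(r)$. By (5.1), $c$ has no zero in $|z|\le r$. Proposition 4.1 now gives $\rho_V\le1/r$.

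To find the constant, write $1/(1+D(z))=\sum_t g_tz^t$. The Neumann series gives $\sum_t|g_t|r^t\le(1-H(r))^{-1}$. By (5.1), $u_t=g_t+\varepsilon\sum_{j<t}g_j$. Putting $u_\infty=\varepsilon\pi(C)$ and $B=1+\varepsilon/(r-1)$, we get

$$u_t-u_\infty=qg_t-\varepsilon\sum_{j>t}g_j,\qquad\sum_t|u_t-u_\infty|\,r^t\le\frac B{1-H(r)}.$$

By (4.3) and (4.5),

$$\nu P^t-\pi=\sum_{k\le t}(u_{t-k}-u_\infty)\,\nu Q^k-u_\infty\sum_{k>t}\nu Q^k .$$

Since $c_k\le b(r)r^{-k}$, it follows that $\|\nu P^t-\pi\|_{TV}\le M_0r^{-t}$, where $M_0=2Bb(r)/(1-H(r))\ge2$.

Now start from $x$ and decompose at the first regeneration time $T$. This gives $\|P^t(x,\cdot)-\pi\|_{TV}\le M_0r^{-t}\,\mathbf E_xr^T$. The proof of Lemma 4.2 and the identity (5.1) give, respectively,

$$\mathbf E_xr^T\le\frac{\varepsilon rV(x)^{\eta(r)}}{1-qr^{\ell_\varepsilon}},\qquad b(r)\le1+\frac{2(r-1)}{1-qr}.$$

These bounds yield the stated $M$. ∎

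The remaining two proofs concern sequences of chains with $\lambda$, $K$ and $\pi(C)=p$ fixed and $\varepsilon\to0$. We omit the index of the sequence and pass to subsequences freely. In this limit $\log R_0\sim\varepsilon/\ell$, $\eta_0\sim\varepsilon/(\ell\log R)$, and $v_0\le(K/\varepsilon)^{\eta_0}\to1$. Hence, uniformly in $t$,

$$c_t\le(1+o(1))R_0^{-t}.\tag{5.2}$$

Together with (4.3), this gives

$$\varepsilon\,c(e^{\varepsilon w})\to1/p\quad\text{whenever }w\to0\text{ in }\mathbb C.\tag{5.3}$$

Suppose that $(1-\rho_V)/\varepsilon\to s\in[0,1/\ell)$. By Proposition 4.1, $c$ eventually has a zero $z=re^{i\theta}$ with $r=1/\rho_V$. Taking real parts in $b(z)=1$, we get

$$\mathbf E\big[r^T(1-\cos\theta T)\big]=(r-1)\,c(r).\tag{5.4}$$

We may assume that $e^{i\theta}$ converges. The right side of (4.8) tends to $(1-\ell s)(1-\lambda)(\log R)/(2K)>0$, so

$$e^{i\theta}\to\omega\neq1.\tag{5.5}$$

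**Proof of Theorem 3.1.** *Lower bounds.* Consider a sequence of chains with $(1-\rho_V)/\varepsilon\to0$. By (5.3), the right side of (5.4) tends to $0$, so $\mathbf E|e^{i\theta T}-1|^2\to0$. The variable $S_{G-1}$ equals $0$ with probability $\varepsilon$, and otherwise has the law of $T$. Since $\tau_G=S_G-S_{G-1}$,

$$\mathbf E|e^{i\theta\tau_G}-1|^2\le2(1+q)\,\mathbf E|e^{i\theta T}-1|^2\to0 .$$

By Lemma 4.2, we may assume that $\tau_G$ converges in law to some $\tau$ with $\mathbf E\tau=1/p$ and $\mathbf ER^\tau\le L$. Fatou's lemma gives $\omega^\tau=1$ almost surely. By (5.5), $\omega$ is therefore a root of unity of some order $m'\ge2$, and $\tau$ is a multiple of $m'$. Thus $m'\in\mathcal M(p)$.

If $\mathcal M(p)$ is empty, no such sequence of chains exists. This proves the lower bound in part 1. Otherwise $m'\le m$, so $1-\operatorname{Re}\omega\ge1-\cos(2\pi/m)$. Keeping only the event $T=1$ in (5.4), and using $b_1\ge\beta$ and (5.3), we get

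$$r-1\ge\frac{\beta(1-\cos\theta)}{c(r)}\ge(1-o(1))\,\varepsilon\beta p\Big(1-\cos\frac{2\pi}m\Big).$$

Any sequence violating the lower bound in part 2 would have gap $O(\varepsilon^2)$, so it is covered by this argument. This proves that lower bound.

*Upper bound in part 1.* Take $\tau_0=1$. Let $\tau_1,\tau_2,\dots$ be i.i.d. with mean $(1/p-\varepsilon)/q$ and $\mathbf ER^{\tau_1}\le L$. This is possible for small $\varepsilon$, because $1\le1/p<\mu_1$. Lemmas 4.2 and 4.3 give a chain with $\pi(C)=p$, $\nu(C)=1$ and $1-\rho_V\le\varepsilon$.

*Upper bound in part 2.* We adapt the nearly periodic example of [1, Section 3.1]. Let

$$(\tau_0,\tau_1)=\begin{cases}(1,\,m-1)&\text{with probability }\beta/\varepsilon,\\ (m,\,m)&\text{otherwise.}\end{cases}$$

Independently, let $\tau_2,\tau_3,\dots$ be i.i.d. multiples of $m$ with mean $\mu$ and $\mathbf ER^{\tau_2}\le L$. The equation $\mathbf E\tau_G=1/p$ determines $\mu$, and $m\le1/p\le\mu\le1/p+O(\varepsilon)$. So $\mu\in[m,\mu_m]$ for small $\varepsilon$, and such variables exist. Lemma 4.3 gives a chain satisfying conditions 1–3 with $\pi(C)=p$.

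In this chain $T=1$ with probability $\beta$, and otherwise $m$ divides $T$. Put $\omega=e^{2\pi i/m}$. If $\beta=0$, then $b(\omega)=1$ and $\rho_V=1$. If $\beta>0$, then (5.3) gives, locally uniformly in $w\in\mathbb C$,

$$\frac{b(\omega e^{\varepsilon\beta w})-1}\beta=\frac{b(e^{\varepsilon\beta w})-1}\beta-(1-\omega)e^{\varepsilon\beta w}\longrightarrow\frac wp-(1-\omega).$$

By Hurwitz's theorem, the left side has a zero $w=p(1-\omega)+o(1)$. So $c$ has a zero $z$ with $\log|z|=\varepsilon\beta\,\big(p(1-\cos(2\pi/m))+o(1)\big)$. Proposition 4.1 completes the proof. ∎

**Proof of Theorem 2.2.** *Lower bound.* Suppose that $(1-\rho_V)/\varepsilon\to s<1/\ell$. We must show that $s\ge\Gamma_\ell(p)$. The set $\mathcal M(p)$ is empty, so $s>0$ by Theorem 3.1.

Let $f_\varepsilon$ be the piecewise linear function with $f_\varepsilon(\varepsilon t)=c_t$. On $(\varepsilon t,\varepsilon t+\varepsilon)$ its slope is $-a_t\in[-c_t,0]$. We may therefore assume that $f_\varepsilon\to f$ locally uniformly and that $f_\varepsilon'\to f'$ weak-$*$ in $L^\infty$. Then $f(0)=1$ and $-f'\le f$, so $f>0$. By (5.2),

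$$\int_0^\infty f\,dx=\frac1p,\qquad(r-1)\,c(r)\to s\int_0^\infty e^{sx}f\,dx .$$

By (4.7), $\varepsilon\Delta(1)\to0$. Hence $e^{x/\ell}f(x)$ is the limit in $L^1_{\rm loc}$ of the nonincreasing functions $x\mapsto v_{\lfloor x/\varepsilon\rfloor}$, so it is nonincreasing. The hazard rate $h=-f'/f$ thus lies in $[1/\ell,1]$ almost everywhere.

For every real $\phi$,

$$a_t(1-\cos\phi)\ge a_t-d_t-c_t\cos\phi=2a_t-c_t-c_t\cos\phi .$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth with compact support. All terms on the left of (5.4) are nonnegative, so

$$(r-1)\,c(r)\ge\varepsilon\sum_t\chi(\varepsilon t)r^{t+1}(2a_t-c_t)-\varepsilon\sum_t\chi(\varepsilon t)r^{t+1}c_t\cos\big(\theta(t+1)\big).$$

The sequences $\chi(\varepsilon t)r^{t+1}c_t$ have uniformly bounded variation. By (5.5), the partial sums of $\cos\theta t$ are uniformly bounded. Summation by parts shows that the last term is $O(\varepsilon)$. Letting $\varepsilon\to0$ and then taking the supremum over $\chi$, we obtain

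$$\int_0^\infty e^{sx}f(x)\,\big[s-(2h(x)-1)_+\big]\,dx\ge0 .$$

Lemma A.1 now gives $\kappa=\int_0^\infty f\,dx-1\ge\kappa_\ell(s)$. This means that $s\ge\Gamma_\ell(p)$.

*Upper bound.* Fix $s$ with $\Gamma_{\ell'}(p)<s<1/\ell'$. Since $\kappa_{\ell'}(s)<\kappa$, there is $\xi\in(0,1]$ such that

$$y=\frac\kappa{1+(\ell'-2)\xi}\quad\text{satisfies}\quad y^{1-s}F_{\ell'}(s,\xi)>1 .$$

Put $j=\lfloor\log\xi/\log q\rfloor$, so that $q^j\to\xi$. For small $\varepsilon$ we can choose a random variable $N$, supported on two consecutive positive even integers, such that $(1+(\ell'-2)q^j)\,\mathbf Eq^N=\kappa$. Then $q^N\to y$. Define

$$\tau_k=\begin{cases}1,&k<N,\\ 2,&N\le k<N+j,\\ \ell',&k\ge N+j.\end{cases}$$

We have $R^{\tau_k}\le L$ and $\mathbf E\tau_G=1+\kappa$. So Lemma 4.3 gives a chain with $\pi(C)=p$ and $\nu(C)=1$. It satisfies condition 3 for every $\beta\le\varepsilon$.

Put $r=e^{\varepsilon s}$. For small $\varepsilon$ this is less than $q^{-1/\ell'}$, the radius of convergence of $b$ and $c$. In the series $b(-r)=\varepsilon\,\mathbf E\sum_kq^k(-r)^{S_k}$, the terms with $k<N$ alternate in sign and contribute $O(\varepsilon)$. All later $S_k$ are even. Therefore

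$$b(-r)=O(\varepsilon)+\varepsilon\,\mathbf E(qr)^N\Big[r^2\,\frac{1-(qr^2)^j}{1-qr^2}+\frac{(qr^2)^j\,r^{\ell'}}{1-qr^{\ell'}}\Big]\longrightarrow y^{1-s}F_{\ell'}(s,\xi)>1 .$$

On the other hand, $b(-1)\le1-2b_1<1$. So $c$ has a zero in $(-r,-1)$, and Proposition 4.1 gives $1-\rho_V\le\varepsilon s$. Finally, let $s\downarrow\Gamma_{\ell'}(p)$. ∎

## 6. Comparison with earlier bounds

*Renewal bounds.* The Kendall-type estimates of [1, Theorem 3.2] and [2] are cubic in the reciprocal time scale of the increments. For general renewal sequences this cannot be avoided [1, Section 3.1]. The time scale of the split chain is $1/\varepsilon$, which explains the order $\beta\varepsilon^3$. However, its increments also satisfy $b_{t+1}\le\varepsilon c_t$, and $\pi(C)$ measures the total slack in these inequalities. This is the information used in (5.1). For $\pi(C)>1/2$ it gains a factor of order at least $\varepsilon^{-3}$.

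*Coupling bounds.* Gaps of order $\varepsilon$ are known from the bivariate drift method of Rosenthal [13] and from related arguments [5, 12]. These require $C$ to be a large level set. A typical hypothesis is that $PV\le\lambda'V+K'$ everywhere and $C=\{V\le d\}$ with $d>2K'/(1-\lambda')$. By Markov's inequality this forces $\pi(C)>1/2$; see [6, 11] for discussion of such size requirements. Theorem 2.1 shows that, under condition 2, this consequence is already sufficient. Optimal rates under the stronger assumption that $PV$ is bounded on all of $\mathcal S$ were recently found by Brown and Khare [4].

*Reversible positive chains.* For these chains Baxendale [1, Theorem 1.3] proved $\rho_V\le R_0^{-1}$; see also Jerison [7]. Qin and Hobert [11, Theorem 5] showed that this is optimal up to replacing $\ell_\varepsilon$ by its integer part. The corresponding gap is asymptotic to $\varepsilon/\ell$. By Theorem 2.2 and Proposition 2.3, arbitrary chains with a fixed $\pi(C)\in(1/2,1)$ achieve the same gap up to a factor tending to $1$, when first $\varepsilon\to0$ and then $\ell\to\infty$.

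## Appendix A

### A.1. The variational problem

**Lemma A.1.** *Let $\ell\ge2$ and $0<s<1/\ell$. For measurable $h:[0,\infty)\to[1/\ell,1]$, put $f(x)=\exp(-\int_0^xh)$ and*

$$J(h)=\int_0^\infty e^{sx}f\,\big[s-(2h-1)_+\big]\,dx .$$

*If $J(h)\ge0$, then $\int_0^\infty f\,dx\ge1+\kappa_\ell(s)$.*

**Proof.** We use a verification argument from optimal control. Let $h_*$ equal $1$ on $[0,x_1)$, $1/2$ on $[x_1,x_2)$, and $1/\ell$ afterwards. With $y=e^{-x_1}$ and $\xi=e^{-(x_2-x_1)/2}$, direct integration gives

$$J(h_*)=y^{1-s}F_\ell(s,\xi)-1,\qquad\int_0^\infty f_*\,dx=1+y\,(1+(\ell-2)\xi).\tag{A.1}$$

To choose $x_1$ and $x_2$, define

$$\Psi(w)=\min_{1/\ell\le h\le1}\big\{(h-s)w+(2h-1)_+\big\}.$$

The minimum is attained at $h=1$ for $w\le-2$, at $h=1/2$ for $-2\le w\le0$, and at $h=1/\ell$ for $w\ge0$. In particular, $\Psi$ is Lipschitz. For large $x$, the function $s\ell/(1-s\ell)-\ell e^{-sx}$ is positive and solves

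$$w'=e^{-sx}-s+\Psi(w).$$

Extend it to a solution $w$ on all of $\mathbb R$.

Almost everywhere $w''=-se^{-sx}+\psi w'$ for some bounded measurable $\psi$. Hence $w'\exp(-\int_0^x\psi)$ is decreasing. It is positive for large $x$, so $w'>0$ everywhere. If $w$ were bounded below, the equation would give $w'\to\infty$ as $x\to-\infty$, which is impossible. So $w$ takes each of the values $-2$ and $0$ exactly once.

Let $x_2-x_1$ be the distance between these two points. This fixes $\xi$. Let $y=F_\ell(s,\xi)^{-1/(1-s)}<1$. This fixes $x_1>0$ and makes $J(h_*)=0$. Translate $w$ so that $w(x_1)=-2$ and $w(x_2)=0$. The translated function solves $w'=\Lambda e^{-sx}-s+\Psi(w)$ for some $\Lambda>0$.

For every admissible $h$, the definition of $\Psi$ gives

$$(e^{sx}fw)'\le\Lambda f-e^{sx}f\,\big[s-(2h-1)_+\big]$$

almost everywhere, with equality when $h=h_*$. The function $w$ is bounded on $[0,\infty)$, and $e^{sx}f\to0$. Integrating, we get

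$$\Lambda\int_0^\infty f\,dx-J(h)\ \ge\ -w(0)\ =\ \Lambda\int_0^\infty f_*\,dx .$$

If $J(h)\ge0$, then (A.1) gives $\int_0^\infty f\,dx\ge\int_0^\infty f_*\,dx\ge1+\kappa_\ell(s)$. ∎

### A.2. The function $\Gamma_\ell$

The number $F_\ell(s,\xi)$ is a convex combination of $(1-2s)^{-1}$ and $(1-\ell s)^{-1}$. Both increase strictly with $s$, and the weight $\xi^{1-2s}$ of the larger one does not decrease. Moreover, $F_\ell$ is jointly continuous and $F_\ell(0,\xi)=1$. So $\kappa_\ell$ is continuous and strictly decreasing, with $\kappa_\ell(0)=1$. Taking $\xi=1$ shows that $\kappa_\ell(s)\to0$ as $s\uparrow1/\ell$.

**Proof of Proposition 2.3.** Since $\kappa_\ell\le1$, any minimizer $\xi$ in the definition of $\kappa_\ell(s)$ satisfies

$$1+(\ell-2)\xi\le F_\ell(s,\xi)^{1/(1-s)}\le(1-\ell s)^{-2}.\tag{A.2}$$

First fix $\ell$ and let $s\to0$. By (A.2), either $\ell=2$ or $\xi\to0$. In both cases $F_\ell(s,\xi)=1+2s+o(s)$, so $\kappa_\ell(s)\ge1-2s+o(s)$. The choice $\xi=0$ gives the reverse inequality. Since $1-\kappa=(2p-1)/p$, the first assertion follows.

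Next let $s=a/\ell$ with fixed $0<a<1$, and let $\ell\to\infty$. By (A.2), $\xi\to0$. Hence $F_\ell(s,\xi)\to1$ and $\kappa_\ell(s)\to1>\kappa$. So $a/\ell<\Gamma_\ell(p)<1/\ell$ for large $\ell$. ∎

## Appendix B

We test Theorem 2.1 on the contracting normals used as a benchmark in [1, 2]. Here $P(x,\cdot)=\mathcal N(\alpha x,1-\alpha^2)$ with $0<\alpha<1$, and we take $V(x)=1+x^2$ and $C=[-x_0,x_0]$ with $x_0>1$. Writing $\Phi$ for the standard normal distribution function, we have

$$\lambda=\alpha^2+\frac{2(1-\alpha^2)}{1+x_0^2},\qquad K=2+\alpha^2(x_0^2-1),\qquad\pi(C)=2\Phi(x_0)-1,$$

$$\varepsilon=2\Phi\Big(\frac{(1+\alpha)x_0}{\sqrt{1-\alpha^2}}\Big)-2\Phi\Big(\frac{\alpha x_0}{\sqrt{1-\alpha^2}}\Big).$$

The first five rows of the table give our rounded parameters, and the remaining rows give lower bounds on the gap. For each entry $g$ in the row of Theorem 2.1, the choice $r=1/(1-g)$ gives $H(r)\approx0.98$. The three rows below it are rounded from Table 4 of the arXiv version of [2], where each method uses its own $x_0$.

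| | $\alpha=0.5$ | $\alpha=0.75$ | $\alpha=0.9$ |
|---|---|---|---|
| $x_0$ | 1.7 | 1.4 | 1.2 |
| $\lambda$ | 0.6356 | 0.8581 | 0.9657 |
| $K$ | 2.4725 | 2.5400 | 2.3564 |
| $\varepsilon$ | 0.3231 | 0.1122 | 0.01322 |
| $\pi(C)$ | 0.9109 | 0.8385 | 0.7699 |
| **Theorem 2.1** | **0.057** | **0.0066** | **0.00018** |
| Bednorz, $\pi(C)$ known | 0.0028 | 0.000018 | $8.8\cdot10^{-10}$ |
| Coupling | 0.054 | 0.0027 | 0.00002 |
| Baxendale, using reversibility | 0.050 | 0.0042 | 0.00002 |
| $1-R_0^{-1}$, using reversibility and positivity | 0.104 | 0.0156 | 0.00052 |

Theorem 2.1 uses neither reversibility nor positivity, and in these three cases it is within a factor of three of the bound that uses both. In the last two columns $x_0<\sqrt2$, so the usual bivariate function $V(x)+V(y)$ does not satisfy a drift condition towards $C\times C$.
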